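# Worst-Case Lower Bounds for Inexact Jacobian Constraint Preconditioners

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we ask how far the Jacobian in a constraint preconditioner can be sparsified. We show that there are dense square Jacobians of order $m$, with condition number $1+o(1)$, on which every dropping rule keeping at most $r$ entries per row and column makes preconditioned Krylov methods stagnate for $\Omega(m/(r^2\ln m))$ iterations, for most right-hand sides. The same happens near the optimum of linear programs with any number of additional columns, also under dynamic dropping, provided the approximate basis is nonsingular. For randomly rotated $m\times n$ Jacobians and most right-hand sides, we also prove that an approximation described by $S$ bits yields at most about $1+2kS/m^2$ bits of accuracy in $k\ll m/(n-m+1)$ iterations. For square orthogonal Jacobians the constant 2 is optimal.

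**Keywords:** interior-point methods, constraint preconditioners, approximate Jacobian, lower bounds, random matrices.

## 1 Introduction

We consider the augmented systems of interior point methods,

$$H\begin{pmatrix}x\\y\end{pmatrix}=b,\qquad H=\begin{bmatrix}Q&A^T\\A&0\end{bmatrix},\qquad b=\begin{pmatrix}f\\g\end{pmatrix},\tag{1}$$

with Hessian $Q\in\mathbb R^{n\times n}$ and Jacobian $A\in\mathbb R^{m\times n}$. Constraint preconditioners [8] simplify $Q$ and retain $A$. To reduce the fill-in, Bergamaschi, Gondzio, Venturin and Zilli [2] simplified both blocks:

$$\tilde P=\begin{bmatrix}D&\tilde A^T\\\tilde A&0\end{bmatrix}.\tag{2}$$

Here $D$ is positive definite and $\tilde A$ has full row rank. Bergamaschi, Venturin and Zilli [3] obtain $\tilde A$ by dropping small entries outside a band and, dynamically, whole columns. For $D=Q$ they bound the distance of the eigenvalues of $\tilde P^{-1}H$ from one by

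$$e_J=\|(A-\tilde A)D^{-1/2}\|\,/\,\sigma_{\min}(\tilde AD^{-1/2}).$$

Spectral bounds for other inexact or sparsified preconditioners are given in [6, 11]. These results assess a given approximation. They leave open whether a better dropping rule could always deliver both a sparse $\tilde A$ and fast convergence, at least on well-conditioned problems.

We show that no such rule exists. Although every iteration multiplies by both $A$ and $A^T$, the products with $A^T$ influence the primal search directions only through $\ker\tilde A$. When this kernel is small, the method behaves like a transpose-free solver for $Ax=g$.

Such solvers are known to fail on orthogonal matrices. Nachtigal, Reddy and Trefethen [10] showed this for GMRES. In the work closest to ours, Dereziński, Epperly and Meyer [5] proved that any transpose-free algorithm needs $\lceil m/2\rceil$ products to halve the residual for a large random orthogonal matrix. Their algorithms know nothing about the matrix in advance, so their result does not cover a preconditioner chosen after inspecting $A$. Our bounds hold for all preconditioners of a given size simultaneously.

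Theorem 1 is a linear algebraic counterpart of the time–memory tradeoff of Hellman [7] and Yao [13] for inverting a permutation. Its proof borrows the conditioning argument of [5] and the cryptographic device of solving many instances at once (see [4]). Dropping requires a further argument, because the retained entries are exact real numbers correlated with $A$.

The paper has the following structure. Section 2 bounds the convergence in terms of the storage of $\tilde A$ and shows that the bound is sharp. Section 3 treats arbitrary dropping rules. Section 4 transfers the result to linear programs with dynamic dropping, and Section 5 concludes.

## 2 Convergence Analysis

We assume exact arithmetic and a zero initial guess; otherwise $b$ stands for the initial residual. A *$k$th Krylov iterate* is any

$$(x_k,y_k)\in\operatorname{span}\{(\tilde P^{-1}H)^{j}\tilde P^{-1}b:\ 0\le j<k\}.$$

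This covers GMRES, QMR and PCG. Let $d=n-m$ and $C=A\tilde A^+$, where $\tilde A^+$ is the pseudoinverse. For $g\ne0$ define

$$\mathcal R_k(g)=\operatorname{span}\{Cg,\dots,C^kg\}+\sum_{j=0}^{k-1}C^jA\ker\tilde A,\qquad \delta_k(g)=\frac{\operatorname{dist}(g,\mathcal R_k(g))}{\|g\|}.$$

The first blocks $u_j$ of the vectors $(\tilde P^{-1}H)^j\tilde P^{-1}b$ satisfy $\tilde Au_0=g$ and $\tilde Au_{j+1}=Au_j$. Hence $Au_0\in Cg+A\ker\tilde A$ and $Au_{j+1}\in CAu_j+A\ker\tilde A$. It follows that

$$\|g-Ax_k\|\ge\delta_k(g)\,\|g\|\qquad\text{for every } Q,\ D \text{ and } f.\tag{3}$$

If $\|f\|\le\|g\|$, the relative residual of (1) is therefore at least $\delta_k(g)/\sqrt2$. If $n=m$, then $\delta_k(g)$ is exactly the least relative primal residual in the Krylov space.

A statement holds *outside a fraction $\eta$* if the unit vectors $g$ violating it have normalized surface measure at most $\eta$. The exceptional set may depend on $\tilde A$ and $k$. Some exceptions are unavoidable, since $\tilde A$ can be tuned to one right-hand side. Throughout, $U$ is a Haar distributed orthogonal matrix of order $m$.

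**Theorem 1.** *Fix $A_0\in\mathbb R^{m\times n}$ and a family $\mathcal F$ of at most $2^S$ matrices of size $m\times n$ and full row rank. Let $A=UA_0$. With probability at least $1-m2^{-m/2}$, every $\tilde A\in\mathcal F$ and every $k\ge1$ with $k(d+1)<m$ satisfy*

$$\log_2\frac1{\delta_k(g)}<\frac{m^2+2k(S+m)}{\big(m-k(d+1)\big)^2}\tag{4}$$

*outside a fraction $2^{-m/8}$.*

For $k(d+1)=o(m)$ the right-hand side is $(1+o(1))(1+2kS/m^2)$. Note that rotating the constraints changes neither the feasible set nor the singular values of the Jacobian.

The proof uses a lemma on several right-hand sides. Write $h(t)=-t\ln t-(1-t)\ln(1-t)$.

**Lemma.** *Fix $A_0$, $\tilde A$, $k\geq 1$ and $0<\varepsilon<1$, and let $A=UA_0$. Let $g_1,\dots,g_N$ be independent uniform unit vectors, independent of $U$. Put $q_i=k(d+i)$ and assume $q_N<m$. Then*

$$\Pr\big[\delta_k(g_i)\le\varepsilon\text{ for all }i\big]\le\prod_{i=1}^N\varepsilon^{\,m-q_i}e^{mh(q_i/m)/2}.\tag{5}$$

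*If $q_N+N\le m$, all the $g_i$ and $\mathcal R_k(g_i)$ lie in a uniformly distributed random subspace $\mathcal W$ of dimension $q_N+N$.*

**Proof.** Generate $\sum_{j<k}C^jA\ker\tilde A$ by $kd$ products with $U$. Then generate $Cg_i,\dots,C^kg_i$ for $i=1,\dots,N$, by $k$ products each. Orthonormalize each argument of $U$ against the earlier ones. If it lies in their span, its image is already known, and we use a new orthogonal unit vector instead. Call the resulting images $w_1,w_2,\dots$.

Given the $g_i$ and the earlier products, $U$ is a uniformly distributed isometry between the orthogonal complements of the earlier arguments and of their images (compare [5, Theorem 3.1]). So $w_j$ is uniform on the unit sphere of $\{w_1,\dots,w_{j-1}\}^\perp$. Thus $(w_j)$ is a uniform orthonormal frame, *independent of the $g_i$*. With $\mathcal Y_q=\operatorname{span}\{w_1,\dots,w_q\}$ we have $\mathcal R_k(g_i)\subset\mathcal Y_{q_i}$. The space $\mathcal W=\mathcal Y_{q_N}+\operatorname{span}\{g_i\}$ proves the last assertion.

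After conditioning on the frame, it remains to show that a fixed subspace $\mathcal Y$ of codimension $\alpha m$, $0<\alpha<1$, satisfies

$$\Pr[\operatorname{dist}(g,\mathcal Y)\le\varepsilon]\le\varepsilon^{\alpha m}e^{mh(\alpha)/2}.$$

If $\varepsilon^2\ge\alpha$, the right-hand side is at least one. Otherwise write $g=\xi/\|\xi\|$ with $\xi$ standard Gaussian, and take $t=(\alpha-\varepsilon^2)/(\varepsilon^2(1-\varepsilon^2))$. The probability is at most

$$\mathbb E\,e^{\frac t2(\varepsilon^2\|\xi\|^2-\operatorname{dist}(\xi,\mathcal Y)^2)}=\Big(\frac{\varepsilon^2}{\alpha}\Big)^{\alpha m/2}\Big(\frac{1-\varepsilon^2}{1-\alpha}\Big)^{(1-\alpha)m/2}\le\varepsilon^{\alpha m}e^{mh(\alpha)/2}.\qquad\square$$

**Proof of Theorem 1.** Fix $\tilde A$ and $k$. Put $M=m-k(d+1)$ and $N=\lceil M/k\rceil\le m/k$. The numbers $m-q_i=M-k(i-1)$ are positive, and their sum is at least $M^2/(2k)$. The function $h$ is concave, with integral $1/2$ and maximum $\ln2$. Hence $\sum_ih(q_i/m)\le m/(2k)+\ln2$.

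Define $\varepsilon$ by setting $\log_2(1/\varepsilon)$ equal to the right-hand side of (4). Let $\phi(U)$ be the measure of $\{g:\delta_k(g)\le\varepsilon\}$. By (5),

$$\mathbb E\,\phi^N\le\varepsilon^{M^2/(2k)}e^{m^2/(4k)}2^{m/2}=2^{-S-m/2}\big(e^{1/4}2^{-1/2}\big)^{m^2/k}.$$

Since $e^{1/4}<2^{3/8}$, Markov's inequality gives

$$\Pr[\phi\ge2^{-m/8}]\le2^{m^2/(8k)}\,\mathbb E\,\phi^N\le2^{-S-m/2}.$$

A union bound over $\tilde A$ and $k$ completes the proof. $\square$

In particular, (4) implies

$$\delta_k(g)>2^{-1.5/0.81}>\tfrac14+\tfrac1{40}\qquad\text{if}\quad k\le\min\Big\{\frac m{10(d+1)},\ \frac{m^2}{4(S+m)}\Big\}.\tag{6}$$

For matrices with at most $s$ nonzeros in a $w$-bit number format, one can take $S=s(w+\log_2mn)$.

This is also a bound in terms of fill-in. Let $D$ be diagonal, and let $\operatorname{nnz}(L)$ count the structural off-diagonal nonzeros in the Cholesky factor of $\tilde AD^{-1}\tilde A^T$. Then $s\le2\operatorname{nnz}(L)+(d+1)m$. Indeed, order the columns so that $\tilde a_{jj}\neq0$ for $j\le m$. Every nonzero $\tilde a_{ij}$ with $j\le m$ then produces a structural nonzero $(i,j)$ of $\tilde AD^{-1}\tilde A^T$.

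Arbitrary real entries can be treated at the price of a weaker estimate.

**Corollary.** *There is an absolute constant $c>0$ with the following property. Let $A=U$, $m\geq 2$, and fix $s\ge m$, $\kappa\ge1$ and $k\ge1$ with $sk(\ln m+k\ln2\kappa)\le cm^2$. With probability at least $1-m2^{-m/2}$, every real $\tilde A$ with at most $s$ nonzeros and condition number at most $\kappa$ has $\delta_k(g)>1/4$ outside a fraction $2^{-m/8}$.*

**Proof.** Scaling $\tilde A$ does not change $\delta_k$, so assume $\sigma_{\min}(\tilde A)=1$. Put $t=(6\kappa)^{-k}/40$ and round the entries towards zero to multiples of $t/m$. The rounded matrices $\tilde A'$ satisfy $\|\tilde A'-\tilde A\|\le t$. They form a family with $S=O(s(\ln m+k\ln2\kappa))$, to which (6) applies if $c$ is small. For $C'=A\tilde A'^{-1}$ we have $\|C'\|\le2$ and $\|C'-C\|\le2t$.

Let $\psi$ minimize $\|\psi(C)g\|$ among real polynomials of degree at most $k$ with $\psi(0)=1$, and choose it of least degree. Taking real parts shows that it is also optimal among complex polynomials. If $\psi(\lambda)=(1-\omega\lambda)\chi(\lambda)$ with $\omega\neq0$, then $u=\chi(C)g\ne0$ and $\omega$ minimizes $\|u-\omega Cu\|$. Therefore $|\omega|\le\|u\|/\|Cu\|\le\kappa$. Replacing the linear factors one at a time gives

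$$\|\psi(C')-\psi(C)\|\le2kt\kappa(3\kappa)^{k-1}\le1/40.$$

Rounding thus increases $\delta_k(g)$ by at most $1/40$, and (6) gives the claim. $\square$

When $A$ is orthogonal and $D$ is a multiple of the identity, the condition number of $\tilde A$ is at most $1+2e_J$. In this case the Corollary covers all approximations with bounded $e_J$.

Some restriction on $d$ is necessary in Theorem 1. Take $A=[U\ \ 0]$, $\tilde A=[0\ \ I]$ and $Q=D=I$, with $n=2m$. In the variables $(Uf_1,f_2,g)$, the matrix $H\tilde P^{-1}$ acts as $(u,v,w)\mapsto(u+v-w,\,w,\,u)$. So GMRES terminates in three steps for every $U$.

### 2.1 Sharpness of the bound

**Theorem 2.** *Let $n=m\ge21$, $S>2m$ and $\rho=2^{-2(S-2m)/m^2}$. There is a family $\mathcal F$ of at most $2^S$ orthogonal matrices such that every orthogonal $A$ has an $\tilde A\in\mathcal F$ with $\delta_k(g)\le2\rho^k$ for all $k\geq 1$ and $g$. That is,*

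$$\log_2\frac1{\delta_k(g)}\ge\frac{2k(S-2m)}{m^2}-1.$$

*If $Q=D=\mu I$ with $\mu>0$, the relative residual of right-preconditioned GMRES on (1) is at most $2\big(1+\mu/\sqrt{1-\rho^2}\big)\rho^k$.*

**Proof.** We cover the orthogonal group by balls of radius $2\rho$ in the spectral norm. Szarek's estimates [12] determine the covering number up to a factor $e^{O(m^2)}$, which is too large for our purpose, so we estimate it directly.

1. *Volume of a ball.* Let $l=\lfloor m/2\rfloor$ and $\nu=m(m-1)/2$. By Weyl's formula [9, Theorem 3.1], the eigenangles $\theta_j\in[0,\pi]$ on $SO(m)$ have density proportional to
$$\prod_{i<j}(\cos\theta_i-\cos\theta_j)^2\prod_j\sin^{2(m-2l)}(\theta_j/2).$$
In the variables $u_j=\sin(\theta_j/2)$, the law of $U$ restricted to $SO(m)$ thus has the form $F(u)\prod_j(1-u_j^2)^{-1/2}du$, where $F\ge0$ is homogeneous of degree $\nu-l$. Also, $\det(I+U)$ equals $2^m\prod_j(1-u_j^2)$ on $SO(m)$ and vanishes elsewhere. Its mean is one, because all nonempty principal minors of $U$ have mean zero. Hence, for $0<\sigma<1$,
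$$\Pr[\|U-I\|\le2\sigma]\ge\sigma^\nu\int_{[0,1]^l}F\,du\ge\sigma^\nu\,2^{-m}\,\mathbb E\det(I+U)=2^{-m}\sigma^\nu.$$

2. *Covering.* Take a net of the group with mesh $t=2\rho/m^2$ and at most $(3/t)^{m^2}$ points. A ball of radius $2\rho-t$ has measure at least $v=2^{-m-1}\rho^\nu$. Draw $K=\lfloor m^2\ln(3/t)/v\rfloor+1$ independent Haar matrices. With positive probability, every net point is within $2\rho-t$ of one of them. This gives a covering of radius $2\rho$, of size
$$K\le8m^42^m\rho^{-\nu-1}\le2^{2m}\rho^{-m^2/2}=2^S.$$

3. *Convergence.* If $\|A-\tilde A\|\le2\rho$, the orthogonal matrix $C=A\tilde A^T$ has its spectrum on the arc $\{e^{i\theta}:|\sin(\theta/2)|\le\rho\}$. With $T_k$ the Chebyshev polynomial,
$$\lambda^{k/2}\,T_k\Big(\frac{\lambda^{1/2}-\lambda^{-1/2}}{2i\rho}\Big)$$
is a polynomial of degree $k$ in $\lambda$. It is bounded by one on the arc and has modulus $1/(2\rho^k)$ at zero. Normalizing gives a real polynomial $\psi$ with $\psi(0)=1$ and $\|\psi(C)\|\le2\rho^k$.

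   For $Q=D=\mu I$, conjugation by $\operatorname{diag}(\tilde A,I)$ turns $H\tilde P^{-1}$ into $\begin{bmatrix}C^T&\mu(I-C^T)\\0&C\end{bmatrix}$. This splits unitarily into triangular blocks of order two, one for each eigenvalue $\lambda$ of $C$. The off-diagonal entry of $\psi$ on such a block is zero if $\lambda=1$. Otherwise it has modulus
$$\mu\,|1-\bar\lambda|\,\frac{|\psi(\lambda)-\psi(\bar\lambda)|}{|\lambda-\bar\lambda|}\le\frac{2\mu\rho^k}{\sqrt{1-\rho^2}}.\qquad\square$$

Theorem 2 shows that the term $2kS/m^2$ is optimal when only the number of bits is restricted. Its matrices are dense, and it is not meant as a practical construction.

## 3 Results for arbitrary dropping rules

For a set $\Omega$ of positions, let $A_\Omega$ agree with $A$ on $\Omega$ and vanish elsewhere. We call $\Omega$ *$r$-sparse* if it has at most $r$ positions in each row and column. Theorem 1 does not apply to the matrices $A_\Omega$, because they do not belong to a finite family fixed in advance.

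**Theorem 3.** *For every $0<\varepsilon<1$ there are $c,m_0>0$ with the following property. Let $m\ge m_0$ and $A=U+G/m$, where $G$ is independent of $U$ and has independent standard Gaussian entries. With probability $1-O(1/m)$:*

1. *$\|A-U\|\le3/\sqrt m$;*
2. *for every $r\le\sqrt m/5$ and every nonsingular $\tilde A=A_\Omega$ with $\Omega$ $r$-sparse, we have $\delta_k(g)>\varepsilon$ outside a fraction $\varepsilon^{m/8}$, whenever*

$$k\le\frac{c\,m}{r\,\min\{r\ln m,\ \ln(m+\|\tilde A^{-1}\|)\}}.\tag{7}$$

**Proof.** The first assertion is the standard bound $\Pr[\|G\|>3\sqrt m]\le e^{-m/2}$. It implies that all entries of $A$ lie in $[-2,2]$.

For an integer $p\ge1$, call a matrix $a$ *$p$-regular* if its entries lie in $[-2,2]$ and every column submatrix $a_J$ satisfies

$$\det(a_J^Ta_J)\ge m^{-2p|J|}.\tag{8}$$

Such a matrix is nonsingular.

1. *All the approximations are regular.* Consider a minor $\Gamma$ of order $l$ of $A_\Omega$ that is not identically zero. Given $U$, it is affine in each of its independent Gaussian entries. For a standard Gaussian $\xi$ and any real $t$ we have $\mathbb E|\xi+t|^{-1/2}<2$. Integrating successively over the entries of a perfect matching gives $\mathbb E|\Gamma|^{-1/2}\le(2\sqrt m)^l\le m^l$. Hence
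$$\Pr[|\Gamma|\le m^{-8rl}]\le m^{-3rl}.$$

   Up to sign, such a minor is determined by at most $rl$ positions. So all $r$-sparse patterns together have at most $m^{2rl}$ of them. Summing over $r$ and $l$, we find that none is this small, except with probability $O(1/m)$.

   By the Cauchy–Binet formula, every nonsingular $\tilde A=A_\Omega$ is then $8r$-regular. Since also $\det(\tilde A_J^T\tilde A_J)\ge\|\tilde A^{-1}\|^{-2|J|}$, it is $p$-regular for
$$p=\min\{8r,\ \lceil\log_m(m+\|\tilde A^{-1}\|)\rceil\}.\tag{9}$$

2. *Two experiments.* Choose $0<\gamma\le1/2$ such that $\varepsilon^{1-t}e^{h(t)/2}\le\varepsilon^{1/2}$ on $[0,\gamma]$. Fix $p$ and $r$, and put
$$N=\lceil48pr\ln m/\ln(1/\varepsilon)\rceil.$$
Let $k$ be the largest integer with $(k+1)N\le\gamma m$. Only the case $k\ge1$ needs attention.

   Fix an $r$-sparse $\Omega$ with no empty row. Let $s=|\Omega|\le rm$, and let $\Omega_i$ be the set of columns kept in row $i$. For a $p$-regular $a$ supported on $\Omega$ and independent uniform unit vectors $g_1,\dots,g_N$, set
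$$x_{i1}=a^{-1}g_i,\qquad v_{ij}=Ax_{ij},\qquad x_{i,j+1}=a^{-1}v_{ij}.$$
Collect the $x_{ij}$ and $v_{ij}$ with $j\le k$, in order of computation, into $m\times kN$ matrices $X$ and $V$. Let $\mathcal E$ be the event that each $g_i$ is within $\varepsilon$ of $\operatorname{span}\{v_{i1},\dots,v_{ik}\}$.

   In the *coupled* experiment, $a=A_\Omega$. In the *frozen* experiment, $a$ is fixed, and we write $\Pr_a$ and $\mathbb E_a$. We have $A=U(I+U^TG/m)$ with $U^TG$ independent of $U$, so the Lemma applies to the frozen experiment. It gives
$$\Pr\nolimits_a[\mathcal E]\le\varepsilon^{mN/2},\qquad\operatorname{range}(aX)\subset\mathcal W,\tag{10}$$
where $\mathcal W$ is uniform of dimension $q=(k+1)N\le m/2$.

3. *Comparison of the experiments.* Let $\Pi$ be the orthogonal projector onto $\operatorname{range}(X)^\perp$, and let $\Delta(J)$ be its principal minor indexed by $J$. We claim that
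$$\Pr[A_\Omega\text{ is $p$-regular},\ \mathcal E]\le\Big(\frac m{\sqrt{2\pi}}\Big)^{s}\int\mathbb E_a\Big[1_{\mathcal E}\prod_{i=1}^m\Delta(\Omega_i)^{-1/2}\Big]\,da,\tag{11}$$
where the integral is over the $p$-regular $a\in\mathbb R^\Omega$.

   The columns of $aX$ are distinct members of the list $(g_i,v_{ij})$, and $kN+r\le m$. So, outside a null set of such lists, the columns of $X$ together with the coordinate vectors indexed by any one $\Omega_i$ are linearly independent.

   Condition on $U$ and the $g_i$. For a *fixed* $X$ with this independence property, $(A_\Omega,AX)$ is a nondegenerate Gaussian vector. Denote its density by $\varphi_X(a,V)$ and the density of $AX$ by $\varphi_X(V)$. Factor both into successive conditional densities, in the order $a$, first column of $V$, second column, and so on. The factor for column $t$ involves only the first $t$ columns of $X$. In either experiment, these are known before column $t$ of $V$ is observed.

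   By induction on $t$, the two experiments therefore have densities $\varphi_X(a,V)$ and $\varphi_X(V)$, evaluated at $X=X(a,g_1,\dots,g_N,V)$. The same induction shows that the null sets above have probability zero.

   The quotient of the two densities is the Gaussian conditional density of $A_\Omega$ given $AX=V$. Under this conditioning, the rows of $A$ are independent with covariance $m^{-2}\Pi$. The quotient is thus at most $(m/\sqrt{2\pi})^s\prod_i\Delta(\Omega_i)^{-1/2}$, which proves (11).

4. *The determinants.* Distribute the rows among $t=\lfloor m/8\rfloor$ groups of at most 16 rows, so that the sets $\Omega_i$ within each group are disjoint. This can be done greedily: at most $m/16$ groups are full, and at most $r^2\le m/25$ conflict with a given row.

   Let $J_1,\dots,J_t$ be the unions of the $\Omega_i$ over the groups. Then $|J_\ell|\le16r\le m/8$ and $\sum_\ell|J_\ell|=s$. Fischer's inequality gives $\prod_i\Delta(\Omega_i)\ge\prod_\ell\Delta(J_\ell)$.

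   Since $\|a\|\le2r\le m$, (10) implies $\|\Pi u\|\ge\operatorname{dist}(au,\mathcal W)/m$ for every $u$. Together with (8), this gives
$$\Delta(J)\ge m^{-(2p+2)|J|}\Lambda_J,\qquad\Lambda_J=\det(Z^T\Pi_{\mathcal W^\perp}Z),$$
where $Z$ is an orthonormal basis of $\operatorname{range}(a_J)$.

   For $J=J_\ell$, the variable $\Lambda_J$ has Wilks' distribution. It is distributed as a product of independent variables $\beta_j\sim\operatorname{Beta}((m-q-j)/2,\,q/2)$, $0\le j<|J|$ [1, Section 8.4]. Their negative moments satisfy
$$\mathbb E\,\beta_j^{-t}=\prod_{l=1}^t\frac{(m-j)/2-l}{(m-q-j)/2-l}\le8^t,$$
because each denominator is at least $m/16$. Hölder's inequality over the $t$ groups yields
$$\mathbb E_a\prod_i\Delta(\Omega_i)^{-1}\le(8m^{2p+2})^s.\tag{12}$$

5. *Union bound.* The domain of integration in (11) has volume at most $4^s$. By (10), (12) and the Cauchy–Schwarz inequality, the probability in (11) is at most $m^{(p+3)rm}\varepsilon^{mN/4}$.

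   Let $\phi$ be the measure of $\{g:\delta_k(g)\le\varepsilon\}$ for $\tilde A=A_\Omega$. The probability in (11) is the mean of $\phi^N$ on the event that $A_\Omega$ is $p$-regular. Hence
$$\Pr[A_\Omega\text{ is $p$-regular},\ \phi\ge\varepsilon^{m/8}]\le m^{(p+3)rm}\varepsilon^{mN/8}\le m^{(3-5p)rm}.$$
There are at most $m^{rm}$ patterns, so the failure probability for given $p$ and $r$ is at most $m^{-prm}$. Its sum over $p,r\ge1$ is $O(m^{-m})$.

   Finally, $\delta_k$ is nonincreasing in $k$. For small $c$, every positive integer satisfying (7) is at most the $k$ of step 2, with $p$ given by (9). $\square$

Since $\delta_m(g)=0$ for square nonsingular matrices, (7) is optimal up to the factor $\ln m$ when $r$ is bounded. Table 1 collects the lower bounds.

| class of $\tilde A$ | iterations with $\delta_k(g)>1/4$ for most $g$ | result |
|---|---|---|
| described by $S\ge m$ bits | $m^2/S$ | (6) |
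| $s$ nonzeros of $w$ bits each | $m^2/(s(w+\ln m))$ | (6) |
| $s$ real nonzeros, condition number $\le\kappa$ | $\min\{m^2/(s\ln m),\ m/\sqrt{s\ln2\kappa}\}$ | Corollary |
| $r$-sparse part of $A$ | $m/(r^2\ln m)$ | Theorem 3 |
| the same, with polynomially bounded inverse | $m/(r\ln m)$ | Theorem 3 |

Table 1: Lower bounds, up to constants, for random square Jacobians with condition number $1+o(1)$. In the last two rows $r\le\sqrt m/5$.

## 4 Dynamic choice of $\tilde A$

Near a nondegenerate optimum of a linear program only $m$ columns matter, and the square case reappears. Let $A=[A_{\mathcal B}\ \ A_{\mathcal N}]$, where $A_{\mathcal B}$ satisfies the conclusions of Theorem 3 and $A_{\mathcal N}$ is arbitrary, with any number of columns. Consider

$$\min\ \mathbf 1^T\xi_{\mathcal N}\qquad\text{subject to}\qquad A\xi=A_{\mathcal B}\mathbf 1,\quad\xi\ge0.\tag{13}$$

For small $t>0$, a strictly feasible primal point is obtained from $\xi_{\mathcal N}=t\mathbf 1$, and a strictly feasible dual point from the multiplier $-tA_{\mathcal B}^{-T}\mathbf 1$. The unique solution is $\xi=(\mathbf 1,0)$, and the unique optimal dual slack is $z=(0,\mathbf 1)$. On the central path $\xi_jz_j=\mu$, the matrix $Q=\operatorname{diag}(z_j/\xi_j)$ therefore satisfies

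$$Q_{\mathcal B}=\mu(I+o(1)),\qquad Q_{\mathcal N}^{-1}=\mu(I+o(1))\qquad(\mu\to0).\tag{14}$$

In particular $\mu AQ^{-1}A^T\to A_{\mathcal B}A_{\mathcal B}^T$. The normal equations have limiting condition number $1+O(m^{-1/2})$, and conjugate gradients solve them rapidly without a preconditioner.

**Theorem 4.** *For problem (13) there is $\mu_0>0$ such that the following holds on the central path for $\mu<\mu_0$, with $D=Q$. Obtain $\tilde A$ by dropping entries of $A$, in any way that may depend on $\mu$. Assume that $\tilde A_{\mathcal B}$ is nonsingular with an $r$-sparse pattern, $r\le\sqrt m/5$, and that $k$ satisfies (7) for $\tilde A_{\mathcal B}$. Then, for unit vectors $g$ outside a fraction $2\varepsilon^{m/8}$ and all $\|f\|\le1$, every $k$th Krylov iterate has $\|g-Ax_k\|>\varepsilon$.*

**Proof.** There are finitely many choices of $\tilde A$ and $k$, so it suffices to find $\mu_0$ for each. The system $\tilde P(x,y)=b$ reads

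$$Q_{\mathcal B}x_{\mathcal B}+\tilde A_{\mathcal B}^Ty=f_{\mathcal B},\qquad x_{\mathcal N}+Q_{\mathcal N}^{-1}\tilde A_{\mathcal N}^Ty=Q_{\mathcal N}^{-1}f_{\mathcal N},\qquad\tilde Ax=g.$$

By (14) it tends to a nonsingular system, whose solution has $x_{\mathcal N}=0$ and $x_{\mathcal B}=\tilde A_{\mathcal B}^{-1}g$. The difference $H-\tilde P$ does not depend on $\mu$, so $H\tilde P^{-1}=I+(H-\tilde P)\tilde P^{-1}$ converges. The last block row of the limit is $[0\ \ 0\ \ C]$, with $C=A_{\mathcal B}\tilde A_{\mathcal B}^{-1}$.

The vector $Ax_k$ lies in the span of the last blocks of $(H\tilde P^{-1})^jb$, $1\le j\le k$. These blocks converge to $C^jg$, uniformly for bounded $b$.

By Theorem 3 there is a compact set of unit vectors, of measure at least $1-2\varepsilon^{m/8}$, on which $\operatorname{dist}(g,\operatorname{span}\{Cg,\dots,C^kg\})>\varepsilon$. On this set $Cg,\dots,C^kg$ are linearly independent: since $C$ is invertible, a dependence would put $g$ in their span. The distance from $g$ to the span of the last blocks therefore converges uniformly on the set, and exceeds $\varepsilon$ for small $\mu$. $\square$

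The column rule of [3] discards column $j$ when $z_j/\xi_j$ exceeds a threshold. For small $\mu$ it discards exactly $A_{\mathcal N}$, so $\tilde P$ is invertible only if $\tilde A_{\mathcal B}$ is nonsingular. For any other pattern with singular $\tilde A_{\mathcal B}$, (14) shows that $e_J$ grows at least like $1/\mu$.

## 5 Conclusions

Sparsifying the Jacobian inside a constraint preconditioner can turn a well-conditioned problem into one that needs a nearly linear number of Krylov iterations. No choice of the retained entries prevents this in the worst case. For square orthogonal Jacobians and $k=o(m)$, an approximation described by $S$ bits can guarantee $2kS/m^2$ bits of accuracy and no more, up to a factor $1+o(1)$ and an additive constant.

The hard Jacobians are dense, and the bounds concern most right-hand sides rather than those of a particular interior point run. We have not estimated $\mu_0$. The results are therefore compatible with the good performance reported in [2, 3], but they show that a guarantee of such performance must use structure of $A$ beyond its conditioning.
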